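\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RK}{\mathcal{R}_K}
\newcommand{\BK}{\mathcal{B}_K}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Quantum eigenvalue transformation under a linear resolvent bound:\\
the optimal exponent for real spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

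\begin{document}
\maketitle

\begin{abstract}
In the analysis of Jiang and An, the cost of contour-integral quantum eigenvalue transformation contains a factor $l\gamma$, where $l$ is the length of the contour and $\gamma$ bounds the resolvent on it. We determine how far this factor can be reduced for block-encoded matrices $H$ with real spectrum and $\|(zI-H)^{-1}\|\le K/|\im z|$, for each fixed $K>1$. It can be replaced by $(l\gamma)^s$, where $s=\sqrt{1-K^{-2}}$. In the worst case over contours and functions, no quantum algorithm achieves a smaller exponent. At constant error, our upper and lower bounds on matrix queries, and separately on state preparations, agree up to factors depending only on $K$. In particular, preparing a state proportional to $\ee^{-\ii HT}\ket\psi$, when this vector has norm at least one, takes $\Theta((\alpha T)^{1+s})$ matrix queries for large $\alpha T$, where $\alpha$ is the block-encoding normalization. The lower bounds hold even when every $\varepsilon$-pseudospectrum of $H$ lies within $K\varepsilon$ of its spectrum.
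\end{abstract}

\tableofcontents

\section{Introduction}

Functions of non-normal matrices describe the solutions of differential equations and the dynamics of non-Hermitian Hamiltonians. A quantum algorithm for such a function needs a promise that limits non-normality. Common choices are a bound on the condition number $\kappa_S$ of a diagonalizing matrix, or a bound on the function over the numerical range.

The contour integral algorithm of Takahira, Ohashi, Sogabe and Usuda~\cite{TOSU} needs only a bound on the resolvent. Jiang and An~\cite{JA} gave a complete analysis of it. In their applications to differential equations, they control the resolvent by the Bauer--Fike estimate~\cite{BF}
\begin{equation}\label{eq:BF}
\|(zI-A)^{-1}\|\le \frac{K}{\dist(z,\spec A)}
\end{equation}
with $K=\kappa_S$. This is the only way in which $\kappa_S$ enters those bounds. They therefore hold with the best constant $K$ in Eq.~\eqref{eq:BF}, which can be much smaller than $\kappa_S$.

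The resulting cost of evolving for time $T$ is quadratic in $T$, both for stable differential equations and for Hamiltonian simulation. Jiang and An describe this as suboptimal, and linear cost is indeed possible for Hermitian matrices or for bounded $\kappa_S$. It is less clear what is possible under the resolvent bound alone.

We settle this question for real spectra. For each fixed $K>1$, the optimal exponent of $T$ is
\[
1+\sqrt{1-K^{-2}} .
\]
The quadratic cost can thus be improved for every $K$, but linear cost is impossible, and the exponent tends to $2$ as $K$ grows. The exponent is already about $1.14$ at $K=1.01$, and it is $8/5$ at $K=5/4$. We obtain it from a sharp form of the general theorem of~\cite{JA}.

\subsection{Problem statement}

Throughout, we fix $K>1$ and write
\[
s=\sqrt{1-K^{-2}}\in(0,1),\qquad R(z)=(zI-H)^{-1}.
\]
The letters $c,C$ denote positive constants that may change from line to line. These constants, and those in $\cO,\Omega,\Theta$, depend only on $K$.

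\begin{definition}[Resolvent classes]
The class $\RK$ consists of the square matrices $H$, of any size, with real spectrum and $\|R(z)\|\le K/|\im z|$ for all nonreal $z$. The subclass $\BK$ consists of those that also satisfy $\|R(z)\|\le K/\dist(z,\spec H)$ for all $z\notin\spec H$.
\end{definition}

The condition defining $\BK$ says that each $\varepsilon$-pseudospectrum lies within $K\varepsilon$ of the spectrum. Hermitian matrices satisfy it with $K=1$. Our algorithms work on all of $\RK$, and our lower bounds use only $\BK$.

The input consists of an exact block-encoding $U_H$ of $H$ with normalization $\alpha$, and a unitary $U_\psi$ with $U_\psi\ket0=\ket\psi$. Controlled and inverse calls count as queries, and other gates are free. Query counts are worst-case counts.

\begin{definition}[State preparation problem]\label{def:state}
The known data are numbers $\gamma\ge1/\alpha$, $\nu>0$ and $0<\epsilon\le1/2$, a piecewise smooth simple closed contour $\Gamma$ of length at most $l$, and a function $f$. The function is holomorphic inside $\Gamma$, continuous up to $\Gamma$, and satisfies $|f|\le B$. It is promised that $H\in\RK$, that $\Gamma$ encloses $\spec H$, that $\|R(z)\|\le\gamma$ on $\Gamma$, and that $\|f(H)\ket\psi\|\ge\nu$.

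The algorithm must report success with probability at least $1/2$. On success it must output a state within trace distance $\epsilon$ of $f(H)\ket\psi/\|f(H)\ket\psi\|$.
\end{definition}

\begin{definition}[Estimation by repeated runs]\label{def:est}
Keep these data and promises, except those involving $\nu$, and allow any $\epsilon>0$. Let $O$ be a measurable observable with $\|O\|\le1$. The task is to estimate $\bra\psi f(H)^\dagger Of(H)\ket\psi$ within $\epsilon$, with probability at least $2/3$. The algorithm is a sequence of \emph{runs}. Each run calls $U_\psi$ at most once, and only classical information passes between runs.
\end{definition}

These are the two problems of~\cite{JA}, restricted to $\RK$. We measure the error in trace distance and treat $\nu$ as known. The restriction to runs describes the hybrid algorithm of~\cite{JA}. We put
\begin{equation}\label{eq:Lambda}
\ell=\min\{l,2\alpha\},\qquad \Lambda=(\ell\gamma)^s .
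\end{equation}

\subsection{Main results}

\subsubsection{Optimal query complexity}

Up to logarithms, the algorithm of~\cite{JA} makes $\cO(Bl\gamma\cdot\alpha\gamma/\nu)$ queries to $U_H$ and $\cO(Bl\gamma/\nu)$ queries to $U_\psi$. In both counts, the best possible replacement for $l\gamma$ is $\Lambda$.

\begin{result}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Let $\epsilon$ be constant, $\ell\gamma\ge C$ and $\nu\le cB\Lambda$. In the worst case over $f$ and $\Gamma$, the optimal query counts for Definition~\ref{def:state} are
\[
\Theta\!\left(\frac{B\Lambda\,\alpha\gamma}{\nu}\right)\ \text{for }U_H,
\qquad
\Theta\!\left(\frac{B\Lambda}{\nu}\right)\ \text{for }U_\psi .
\]
A single algorithm attains the second count and comes within a logarithmic factor of the first.
\end{result}

The main ingredient is a sharp bound on the mean square of $\|R(z)\phi\|$ along a horizontal line. One pair of Bessel functions proves this bound and also certifies that our hard matrices satisfy the resolvent condition with the prescribed $K$. This is why the two exponents agree.

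\subsubsection{Estimating observables}

The hybrid algorithm of~\cite{JA} uses $\cO((Bl\gamma)^4/\epsilon^2)$ runs. The same replacement is optimal here.

\begin{result}[Informal version of Theorem~\ref{thm:est}]
Let $\ell\gamma\ge C$ and $\epsilon\le c(B\Lambda)^2$. With no limit on ancilla qubits, the worst-case number of runs needed for Definition~\ref{def:est} is $\Theta((B\Lambda)^4/\epsilon^2)$.
\end{result}

\subsubsection{Applications}

In the following statements the error is constant, the unnormalized output has norm at least one, and $\alpha T$ or $d$ is large.

\paragraph{Non-Hermitian Hamiltonian simulation.} Applying $\ee^{-\ii HT}$ for $H\in\RK$ takes $\Theta((\alpha T)^{1+s})$ matrix queries.

\paragraph{Linear differential equations.} Stable equations satisfying Eq.~\eqref{eq:BF} require $\Omega((\alpha T)^{1+s})$ matrix queries. Hence $2$ is the smallest exponent of $T$ that is valid for all $K$.

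\paragraph{Matrix polynomials.} Let $\alpha=1$, $H\in\RK$ and $\spec H\subset[-1/2,1/2]$. A polynomial of degree $d$ bounded by one on $[-1,1]$ takes $\Theta(d^{1+s})$ matrix queries in the worst case.

\subsection{Related works}

Quantum eigenvalue processing~\cite{LSqep,LSpre} treats real spectra at a cost linear in the polynomial degree and polynomial in $\kappa_S$. The methods of~\cite{GLS,NY,WLCL} need control of $f$ on a disk or on the numerical range, where $\ee^{-\ii zT}$ can be exponentially large. The differential equation solvers of~\cite{Krovi,Proj} are linear in $T$ up to logarithms, but their costs also contain bounds on the propagator and the trajectory. On $\RK$ these quantities grow with $T$.

Our circuits use \emph{block preconditioning}, which is due to Low and Su~\cite{LSpre}. Dalzell and Su~\cite{DS} applied it on both sides of a discretized resolvent integral, to implement eigenprojections under a spectral-set condition. We take this device from them. Our contributions are the sharp estimate that determines the scaling on $\RK$, and the matching lower bounds.

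Lower bounds linear in $T$ are known for Hermitian~\cite{BACS} and dissipative~\cite{BRSL} dynamics. An, Liu, Wang and Zhao~\cite{ALWZ} derived lower bounds from the ability of non-normal dynamics to separate nearby inputs. We use the same principle, through the hybrid argument~\cite{BBBV}. We know of no earlier superlinear lower bound under a resolvent condition with a fixed constant.

In operator theory, the bound defining $\RK$ is a two-sided Kreiss condition. Arnold~\cite{Arnold} proved that the one-sided condition limits semigroup growth to $\cO(T^{1-\varepsilon_K})$, where $\varepsilon_K=\frac12\log_2(1+(2\ee K)^{-2})$. Nikolski~\cite{Nik} studied sublinear growth in the dimension for unimodular spectra. Spijker, Tracogna and Welfert~\cite{STW} and Eisner and Zwart~\cite{EZ} gave examples whose growth exponents approach $1$. Our construction borrows their use of trigonometric systems with power weights, and our upper bound starts from a Plancherel argument of the kind used in~\cite{EZ,Arnold}. We find that the exact growth exponent on $\RK$ is $s$ (Corollary~\ref{cor:sim}).

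\subsection{Discussions}

Our hard matrices have a fixed $K$ and a growing $\kappa_S$. The lower bounds therefore do not conflict with linear-time algorithms for bounded $\kappa_S$. They show that $\kappa_S$ in those algorithms cannot be replaced by any function of $K$.

The results concern queries to a block-encoding. The hard matrices differ by small entries, so we obtain no lower bound for oracles that return entries digitally. We do not optimize the dependence of state preparation on $\epsilon$, or the dependence of the constants on $K$. Our estimation circuit needs a register for the quadrature nodes, whereas that of~\cite{JA} uses three additional qubits. For complex spectra the lower bounds remain valid, but we claim no matching upper bound.

\subsection{Organization}

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:complexity} proves the upper and lower bounds, which are applied in Section~\ref{sec:apps}. The appendices prove two weighted inequalities needed for the hard matrices.

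\section{Preliminaries}\label{sec:prelim}

\subsection{Elementary resolvent bounds}

Both classes are closed under adjoints, direct sums and real affine maps. If $H\in\RK$, the poles of $R$ are simple. Thus $H$ is diagonalizable, and its spectral projectors have norm at most $K$. The next lemma is a classical use of the maximum principle.

\begin{lemma}\label{lem:elem}
Let $H\in\RK$, $x\in\mathbb R$ and $r>0$.
\begin{enumerate}
\item If $\dist(x,\spec H)>r$, then $\|R(x+\ii y)\|\le2K/r$ for $-r\le y\le r$.
\item If $\spec H\subset[x-r,x+r]$, then $\|H-xI\|\le4Kr$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $x=0$ and $r=1$. On the circle $|z|=t$ we have $|t^2-z^2|=2t|\im z|$.

In the first case, $(1-z^2)R(z)$ is holomorphic on the closed unit disk and has norm at most $2K$ on its boundary. Evaluate it at $z=\ii y$.

In the second case, $(1-4z^{-2})R(z)=z^{-1}I+z^{-2}H+\cdots$ is holomorphic for $|z|>1$ and has norm at most $K$ on $|z|=2$. Cauchy's estimate gives $\|H\|\le4K$.
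\end{proof}

Under the promises of Definition~\ref{def:state}, each eigenvalue is at distance at least $1/\gamma$ from $\Gamma$. It follows that $\ell\gamma\ge1$. Moreover, $\spec H$ lies in an interval of length $\ell$.

\subsection{A pair of Bessel functions}\label{sec:bessel}

Let $\mathsf K_\lambda(t)=\int_0^\infty\ee^{-t\cosh r}\cosh(\lambda r)\dd r$ be the modified Bessel function. For $t>0$ define
\[
u(t)=t^{1-s/2}\,\mathsf K_{1-s/2}(t),\qquad v(t)=t^{1-s/2}\,\mathsf K_{s/2}(t).
\]
Since $s<1$, the integral shows that $u>v>0$. We use the following standard facts~\cite[Chapter~10]{DLMF}. As $t\to0$, both $u(t)$ and $t^{s-1}v(t)$ tend to positive limits. As $t\to\infty$, both functions are bounded by a power of $t$ times $\ee^{-t}$. The identities $(t^\lambda\mathsf K_\lambda)'=-t^\lambda\mathsf K_{\lambda-1}$ and $\mathsf K_{-\lambda}=\mathsf K_\lambda$ give
\begin{equation}\label{eq:uv}
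u'=-v,\qquad v'=\frac{1-s}{t}\,v-u .
\end{equation}
Set
\[
E=s(u'^2+v'^2)+2(uv)'+s(u^2+v^2),\qquad
P=(1-s)\,t^s\Big(2uv+\frac{sv^2}{t}\Big)>0 .
\]
Substituting Eq.~\eqref{eq:uv} into $E$ and into $P'$ yields
\begin{equation}\label{eq:PE}
t^{-s}P'=E=(1-s)\Big(-2(u^2+v^2)+\frac{2(1-s)uv}{t}+\frac{s(1-s)v^2}{t^2}\Big).
\end{equation}

\subsection{Quantum subroutines}

\begin{lemma}[Matrix inversion]\label{lem:inv}
Suppose that $L$ has a block-encoding with normalization $\alpha_L$, and that a bound $g\ge\|L^{-1}\|$ is known. For $0<\epsilon\le1/2$, each of the following tasks takes $\cO(\alpha_Lg\log(1/\epsilon))$ queries.
\begin{enumerate}
\item Block-encoding $L^{-1}/(2g)$ with error $\epsilon$~\cite{GSLW}.
\item Given also a unitary preparing $\ket b$, preparing $L^{-1}\ket b/\|L^{-1}\ket b\|$ with error $\epsilon$ and constant, reported success probability~\cite{Costa,Dalzell}.
\end{enumerate}
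\end{lemma}

For lower bounds we use the hybrid argument~\cite{BBBV}. If a circuit calls $U$ at most $Q$ times, then replacing $U$ by $U'$ changes its output by at most $Q\|U-U'\|$ in trace distance. For $\|H\|\le\alpha/2$ we use the oracle
\[
U_H=\begin{pmatrix}H/\alpha&(I-HH^\dagger/\alpha^2)^{1/2}\\(I-H^\dagger H/\alpha^2)^{1/2}&-H^\dagger/\alpha\end{pmatrix}.
\]
For two such matrices, the power series of the square root gives
\begin{equation}\label{eq:lip}
\|U_H-U_{H'}\|\le2\|H-H'\|/\alpha .
\end{equation}

\section{Quantum algorithms}\label{sec:alg}

A better quadrature rule alone cannot remove the factor $l\gamma$. Suppose that $\sum_jc_j/(z_j-x)$ is within $1/2$ of $\ee^{-\ii xT}$ on $[-1,1]$. Its total variation there is at least $\lfloor2T/\pi\rfloor$. The variation of $1/(z_j-x)$ is at most $\pi/d_j$, where $d_j=\dist(z_j,[-1,1])$. Hence the weight $\sum_j|c_j|/d_j$ of the linear combination is $\Omega(T)$, even for Hermitian inputs. We therefore invert all shifted matrices together, following~\cite{DS}.

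\subsection{Contour and discretization}

Let $\Sigma$ be the set of points of $[-\alpha,\alpha]$ that lie inside $\Gamma$ at distance at least $1/\gamma$ from it. This set is known and contains $\spec H$. Put $a=1/(8\gamma)$. Tile the strip $|\im z|\le a$ by closed squares of side $2a$, and keep the squares at distance at most $a$ from $\Sigma$.

Every point of a kept square is within $4a$ of $\Sigma$. The kept squares therefore lie inside $\Gamma$ and in the disk $|z|\le2\alpha$. The boundary $\Gamma'$ of their union consists of rectangles that enclose $\spec H$. Let $l'$ be its length. Each vertical side of $\Gamma'$ also belongs to a discarded square, so Lemma~\ref{lem:elem} applies at its midpoint with $r=a$. Thus
\begin{equation}\label{eq:Rsup}
\|R(z)\|\le2K/a\qquad(z\in\Gamma').
\end{equation}

Cut each side of a square that lies on $\Gamma'$ into the same number of equal pieces. Let $z_j$ be their midpoints and $\ee^{\ii\vartheta_j}$ the unit tangents. The number $f(z_j)\ee^{\ii\vartheta_j}/(\ii B)$ has modulus at most one, so it is the mean of two numbers of modulus one. After listing each node twice, the Riemann sum for Cauchy's formula on $\Gamma'$ becomes
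\[
f_M(H)=\frac{Bl'}{2\pi M}\sum_{j=1}^Mc_jR(z_j),\qquad|c_j|=1 .
\]
By Eq.~\eqref{eq:Rsup} and $R'=-R^2$, this converges to $f(H)$ uniformly over all admissible $H$. The number $M$ does not affect the query counts, so we make the quadrature error as small as needed.

\subsection{Preconditioned algorithms}

Define a block-diagonal matrix and an isometry by
\[
L=\sum_j\ket j\!\bra j\otimes\bar c_j(z_jI-H),\qquad J=\frac1{\sqrt M}\sum_j\ket j\otimes I .
\]
For $0<t\le1$ let $D_t=I-(1-t)JJ^\dagger$, so that $D_t^{-1}=I+(t^{-1}-1)JJ^\dagger$. Set
\[
\rho^2=\min\Big\{1,\frac{\Lambda}{l'\gamma}\Big\},\qquad L_t=D_\rho LD_t\quad(0<t\le\rho).
\]
Each $D_t$ is a known contraction. Hence one query to $U_H$ block-encodes $L_t$ with normalization $3\alpha$. Also,
\begin{equation}\label{eq:corner}
J^\dagger L_t^{-1}J=\frac{J^\dagger L^{-1}J}{\rho t}=\frac{2\pi}{Bl'\rho t}\,f_M(H).
\end{equation}

\paragraph{Algorithm A.} Block-encode $L_\rho^{-1}$ and compress it with $J$. Apply the result to $\ket\psi$ and use amplitude amplification.

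\paragraph{Algorithm B.} Take $t=\rho\nu/(C_0B\Lambda)$, where $C_0$ is the constant of Proposition~\ref{prop:norm} below. Prepare the normalized solution of $L_ty=J\ket\psi$. Measure the projector $JJ^\dagger$, and on success discard the node register.

\section{Complexity analysis}\label{sec:complexity}

\subsection{A sharp mean-square estimate}

\begin{proposition}\label{prop:ms}
Let $H\in\RK$ have its spectrum in an interval of length $\ell$. For every unit vector $\phi$ and every $y>0$,
\begin{equation}\label{eq:ms}
\int_{\mathbb R}\|R(x\pm\ii y)\phi\|^2\dd x\le\frac Cy\Big(1+\frac\ell y\Big)^{s}.
\end{equation}
The same bound holds with $R^\dagger$ in place of $R$.
\end{proposition}

\begin{proof}
Assume first that $\|H\|\le1$, and put
\[
\mu(t)=\|\ee^{-\ii Ht}\phi\|^2+\|\ee^{\ii Ht}\phi\|^2 .
\]
This function is even and satisfies $\mu(t)\le2\ee^{2|t|}$. It is also bounded, because $H$ is diagonalizable with real spectrum. We will show that
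\begin{equation}\label{eq:orbit}
\int_0^T\mu(t)\dd t\le CT(1+T)^s\qquad(T>0).
\end{equation}

\emph{Step 1: an inequality for $\mu$.} Let $h$ be a real function in the Sobolev space $W^{1,2}(\mathbb R)$, and let $\lambda>0$. The function $\varphi(t)=h(t)\ee^{-\ii Ht}\phi$ satisfies
\[
\varphi'+\lambda\varphi+\ii H\varphi=(h'+\lambda h)\ee^{-\ii Ht}\phi .
\]
The Fourier transform of the left side is $-\ii(zI-H)\widehat\varphi(\omega)$ with $z=-\omega+\ii\lambda$. Its norm is at least $(\lambda/K)\|\widehat\varphi(\omega)\|$. Apply Plancherel's theorem, repeat the argument for $-H$, and add. Since $K^{-2}=1-s^2$, we get
\[
\int_{\mathbb R}\big(h'^2+2\lambda hh'+s^2\lambda^2h^2\big)\mu\dd t\ge0 .
\]
Put $b=s\lambda$, and write $h=U+V$ with $U$ even and $V$ odd. The odd terms integrate to zero, which leaves
\begin{equation}\label{eq:form}
\int_0^\infty\big[s(U'^2+V'^2)+2b(UV)'+sb^2(U^2+V^2)\big]\mu\dd t\ge0 .
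\end{equation}

\emph{Step 2: test functions.} For $0<b\le2$ choose
\[
(U(t),V(t))=\begin{cases}(u(b),\,t\,v(b)),&0\le t\le1,\\(u(bt),\,v(bt)),&t\ge1.\end{cases}
\]
For $t>1$, the bracket in Eq.~\eqref{eq:form} equals $b^2E(bt)$. For $t<1$ it is at most $Cb^{2-2s}$, because $u(b)\le C$ and $v(b)\le Cb^{1-s}$. Therefore
\begin{equation}\label{eq:Eineq}
\int_1^\infty E(bt)\mu(t)\dd t\ge-Cb^{-2s}.
\end{equation}

\emph{Step 3: integration over scales.} Define
\[
\Phi(b)=\int_1^\infty P(bt)\,t^{-1-s}\mu(t)\dd t .
\]
Exponential decay allows differentiation under the integral. By Eqs.~\eqref{eq:PE} and~\eqref{eq:Eineq},
\[
\Phi'(b)=b^s\int_1^\infty E(bt)\mu(t)\dd t\ge-Cb^{-s}.
\]
The function $b^{-s}$ is integrable at zero. Also $\Phi(2)\le C$, since $P(2t)\le C\ee^{-3t}$ and $\mu(t)\le2\ee^{2t}$ for $t\ge1$. Hence $\Phi(b)\le C$ for all $0<b\le2$.

Take $b=1/T$ with $T\ge1$. Since $P$ is positive and $P\ge c$ on $[1,2]$, we obtain $\int_T^{2T}\mu\le CT^{1+s}$. Summing over dyadic intervals, and using $\mu\le2\ee^2$ on $[0,1]$, proves Eq.~\eqref{eq:orbit}.

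\emph{Step 4: general $H$.} By Lemma~\ref{lem:elem}, a real shift of $H$ has norm at most $2K\ell$. Rescaling Eq.~\eqref{eq:orbit} gives $\int_0^T\mu\le CT(1+\ell T)^s$. Now
\[
R(x\pm\ii y)=\mp\ii\int_0^\infty\ee^{\pm\ii xt-yt}\,\ee^{\mp\ii Ht}\dd t .
\]
By Plancherel's theorem and integration by parts, the left side of Eq.~\eqref{eq:ms} is at most
\[
2\pi\int_0^\infty\ee^{-2yt}\mu(t)\dd t\le Cy\int_0^\infty\ee^{-2yT}T(1+\ell T)^s\dd T\le\frac Cy\Big(1+\frac\ell y\Big)^s .
\]
The claim for $R^\dagger$ follows from $H^\dagger\in\RK$.
\end{proof}

Next we bound $f(H)$. We represent it by squared resolvents and apply the Cauchy--Schwarz inequality, as in the work of Gomilko~\cite{Gom} and of Shi and Feng~\cite{SF}.

\begin{proposition}\label{prop:norm}
Under the promises on $H$ in Definition~\ref{def:state}, $\|f(H)\|\le C_0B\Lambda$, where $C_0$ depends only on $K$.
\end{proposition}

\begin{proof}
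The disk of radius $1/\gamma$ about any eigenvalue lies inside $\Gamma$. By the Schwarz lemma and $|f|\le B$, the restriction of $f$ to $\spec H$ is $2B\gamma$-Lipschitz. Interpolate it linearly between eigenvalues, and let it fall linearly to zero over a distance $1/\gamma$ at each end. The resulting function $g$ on $\mathbb R$ is $2B\gamma$-Lipschitz, is bounded by $B$, and is supported on an interval of length at most $3\ell$.

Let $k_y(x)=\pi^{-1}\re\,(x+\ii y)^{-2}$. This is the $y$-derivative of the Poisson kernel, and its Fourier transform is $-|\omega|\ee^{-y|\omega|}$. We have $4\int_0^\infty y\omega^2\ee^{-2y|\omega|}\dd y=1$ for $\omega\ne0$, and $\widehat g$ is integrable. Hence $g=4\int_0^\infty y\,k_y*k_y*g\dd y$ pointwise. Evaluating at the eigenvalues gives
\[
f(H)=\frac2\pi\int_0^\infty y\int_{\mathbb R}(k_y*g)(x)\big[R(x+\ii y)^2+R(x-\ii y)^2\big]\dd x\dd y .
\]
Since $|\langle\phi',R^2\phi\rangle|\le\|R^\dagger\phi'\|\,\|R\phi\|$, Proposition~\ref{prop:ms} implies
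\[
\|f(H)\|\le C\int_0^\infty\|k_y*g\|_\infty\,(1+\ell/y)^s\dd y .
\]
From $\int k_y=0$ and $|k_y(x)|\le1/(\pi(x^2+y^2))$ we get
\[
\|k_y*g\|_\infty\le CB\times\begin{cases}\gamma\log(\ee/(\gamma y)),&y\le1/\gamma,\\ 1/y,&1/\gamma\le y\le\ell,\\ \ell/y^2,&y\ge\ell .\end{cases}
\]
Because $0<s<1$, each range contributes at most $CB(\ell\gamma)^s$.
\end{proof}

\subsection{Upper bounds}

Let $z_j$ be a node, and let $w$ be any point on the top side of the kept square containing it. By Eq.~\eqref{eq:Rsup} and the identity $R(z_j)=(I+(w-z_j)R(z_j))R(w)$,
\[
\|R(z_j)\phi\|\le7K\|R(w)\phi\|.
\]
The weights $l'/M$ of the nodes on one square sum to at most $8a$. Average over $w$, sum over the squares, and apply Proposition~\ref{prop:ms} with $y=a$. For unit $\phi$ this gives
\[
\|L^{-1}J\phi\|^2=\frac1M\sum_j\|R(z_j)\phi\|^2\le\frac{C\gamma\Lambda}{l'} .
\]
The same argument applies to the adjoints. Proposition~\ref{prop:norm} gives $\|J^\dagger L^{-1}J\|\le C\Lambda/l'$ for large $M$. Together with Eq.~\eqref{eq:Rsup}, we obtain
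\begin{equation}\label{eq:blocks}
\|L^{-1}\|\le C\gamma,\qquad
\|L^{-1}J\|,\ \|J^\dagger L^{-1}\|\le C\gamma\rho,\qquad
\|J^\dagger L^{-1}J\|\le C\gamma\rho^2 .
\end{equation}
(If $\rho=1$, the first bound implies the others.) Expanding $L_t^{-1}=D_t^{-1}L^{-1}D_\rho^{-1}$ into four terms now shows that
\begin{equation}\label{eq:Lt}
\|L_t^{-1}\|\le C\gamma\rho/t\qquad(0<t\le\rho).
\end{equation}

In Algorithm A we have $t=\rho$. Lemma~\ref{lem:inv} block-encodes $L_\rho^{-1}/(C\gamma)$ with error $\epsilon'/2$ using $\cO(\alpha\gamma\log(1/\epsilon'))$ queries. By Eq.~\eqref{eq:corner}, the compression encodes $f_M(H)$ with normalization $CBl'\rho^2\gamma\le CB\Lambda$. We enlarge this normalization to $\beta=CB\Lambda$. For state preparation, take $\epsilon'=c\epsilon\nu/\beta$. The success amplitude is then at least $\nu/(2\beta)$, so $\cO(\beta/\nu)$ rounds of fixed-point amplitude amplification~\cite{GSLW} suffice.

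In Algorithm B, the promise and Proposition~\ref{prop:norm} give $\nu\le C_0B\Lambda$, so $t\le\rho$. The solution is $y=\rho^{-1}D_t^{-1}L^{-1}J\ket\psi$. By Eqs.~\eqref{eq:blocks} and~\eqref{eq:corner},
\[
\|(I-JJ^\dagger)y\|\le C\gamma,\qquad
\|J^\dagger y\|\ge\frac{c\nu}{Bl'\rho t}\ge\frac{c\Lambda}{l'\rho^2}\ge c\gamma .
\]
The measurement therefore succeeds with probability at least $c$ and leaves the normalized vector $f_M(H)\ket\psi$. It suffices to solve the system with error $c\epsilon$ and to repeat $\cO(1)$ times. By Eq.~\eqref{eq:Lt}, $\|L_t^{-1}\|\le C\gamma B\Lambda/\nu$. We have proved the following.

\begin{theorem}\label{thm:upper}
Fix $K>1$. For all data as in Definition~\ref{def:state}, the following hold.
\begin{enumerate}
\item For some $\beta=\Theta(B\Lambda)$ and any $0<\epsilon'\le1/2$, the matrix $f(H)/\beta$ can be block-encoded with error $\epsilon'$ using $\cO(\alpha\gamma\log(1/\epsilon'))$ queries to $U_H$.
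\item Algorithm A solves the state preparation problem with $\cO(B\Lambda/\nu)$ queries to $U_\psi$ and
\[
\cO\Big(\frac{B\Lambda\,\alpha\gamma}{\nu}\log\Big(2+\frac{B\Lambda}{\nu\epsilon}\Big)\Big)
\]
queries to $U_H$.
\item Algorithm B solves it with $\cO\big(B\Lambda\,\alpha\gamma\,\nu^{-1}\log(1/\epsilon)\big)$ queries to each oracle.
\end{enumerate}
\end{theorem}

\subsection{Hard matrices}\label{sec:hard}

Fix a smooth function $0\le\chi\le1$ supported in $(-1,1)$, with $\chi=1$ on $[-1/2,1/2]$. On $[-\pi,\pi]$ put
\[
w(x)=\chi(x)^2|x|^{-s},\qquad W=1+\eta w,\qquad\|p\|_W^2=\int_{-\pi}^\pi|p|^2W\dd x .
\]
Any constant-factor loss in the resolvent bound would change the exponent. The next lemma, proved in Appendix~\ref{app:circle}, has no such loss and leaves a small margin.

\begin{lemma}\label{lem:circle}
There are $\eta,\delta_*>0$, depending only on $K$, with the following property. For every trigonometric polynomial $p$ and every $z\in\mathbb C$,
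\[
\|-\ii p'-zp\|_W\ge\Psi(\dist(z,\mathbb Z))\,\|p\|_W,
\qquad\text{where }\ \Psi(d)=\frac dK+4\delta_*\min\{d,1\}.
\]
\end{lemma}

For $n\ge1$, let $G$ be the operator $-\ii\,\mathrm d/\mathrm dx$ on trigonometric polynomials of degree at most $n$, written in an orthonormal basis for $\|\cdot\|_W$. Its eigenvalues are $-n,\dots,n$, and $\ee^{-\ii Gt}p=p(\cdot-t)$. Define
\begin{equation}\label{eq:Y}
Y_\delta=\begin{pmatrix}G+\frac12I&\delta I\\0&G^\dagger\end{pmatrix},\qquad0\le\delta\le\delta_* .
\end{equation}

\begin{proposition}\label{prop:Y}
These matrices satisfy $\|(zI-Y_\delta)^{-1}\|\le K/\dist(z,\frac12\mathbb Z)$. Moreover, there are a matrix $X$ and a unit vector $\xi$, both independent of $\delta$, such that
\[
\ee^{-2\pi\ii Y_\delta}=\begin{pmatrix}-I&\delta X\\0&I\end{pmatrix},\qquad\sigma:=\|X\xi\|\ge cn^s .
\]
\end{proposition}

\begin{proof}
Let $d\le d'$ be the distances from $z$ to $\mathbb Z$ and to $\mathbb Z+\frac12$, in increasing order. Then $d=\dist(z,\frac12\mathbb Z)$ and $d'\ge\frac14\max\{d,1\}$. Lemma~\ref{lem:circle} bounds the resolvents of both diagonal blocks, so
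\[
\|(zI-Y_\delta)^{-1}\|\le\frac1{\Psi(d)}+\frac{\delta}{\Psi(d)\Psi(d')}
\le\frac1{\Psi(d)}\Big(1+\frac{4K\delta_*}{\max\{d,1\}}\Big)=\frac Kd .
\]

Since $\ee^{-2\pi\ii G}=I$, Duhamel's formula gives the stated exponential, with
\[
X=\ii\int_0^{2\pi}\ee^{\ii t/2}\,\ee^{\ii Gt}\,\ee^{-\ii G^\dagger t}\dd t .
\]
For any unit vector $\xi$ it follows that
\begin{equation}\label{eq:X}
\|X\xi\|\ge|\langle\xi,X\xi\rangle|\ge\int_0^{2\pi}\sin(t/2)\,\|\ee^{-\ii G^\dagger t}\xi\|^2\dd t .
\end{equation}

Take $\xi=F/\|F\|_W$, where $F(x)=\sum_{|j|\le n}\ee^{\ii jx}$. We have $F\ge n$ on $|x|\le1/(2n)$, so $\|F\|_W^2\ge cn^{1+s}$. For $t\in[\pi/2,3\pi/2]$, the bound $|F(x)|\le1/|\sin(x/2)|$ gives $|F(x-t)|\le C$ on the support of $w$. Hence $\|F(\cdot-t)\|_W^2\le Cn$, and $\|\ee^{-\ii Gt}\xi\|^2\le Cn^{-s}$ for these $t$. Since $\langle\ee^{-\ii G^\dagger t}\xi,\ee^{-\ii Gt}\xi\rangle=1$, we get $\|\ee^{-\ii G^\dagger t}\xi\|^2\ge cn^s$. Insert this in Eq.~\eqref{eq:X}.
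\end{proof}

In particular $Y_\delta\in\RK$, and Lemma~\ref{lem:elem} gives $\|Y_\delta\|\le8Kn$. Put $N=\lceil8K^2/(K-1)\rceil n$, so that $\|Y_\delta\|\le(1-1/K)N$. Let $Z$ be a diagonal matrix with spectrum $\frac12\mathbb Z\cap[-N,N]$, and define
\begin{equation}\label{eq:Hhat}
\widehat H=Z\oplus Y_{\delta_1}\oplus\cdots\oplus Y_{\delta_{16}},\qquad0\le\delta_m\le\delta_* .
\end{equation}
We arrange that $Z\ket0=0$, and repeat this eigenvalue to make the dimension a power of two.

We claim that $\widehat H\in\BK$. If $|\re z|\le N$, then $\dist(z,\spec\widehat H)=\dist(z,\frac12\mathbb Z)$ and Proposition~\ref{prop:Y} applies. If $|\re z|>N$, the Neumann series gives
\[
\|(zI-Y_\delta)^{-1}\|\le K/|z|\le K/\dist(z,\spec\widehat H).
\]
The block $Z$ is Hermitian, so the claim follows.

\subsection{Lower bounds}\label{sec:lower}

Suppose that $\ell\gamma\ge C$. Choose the largest $n$ with $N\le\ell\gamma/(12K)$, so that $\sigma\ge c\Lambda$. Put
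\begin{equation}\label{eq:inst}
H=\frac K\gamma\widehat H,\qquad T=\frac{2\pi\gamma}{K},\qquad f(z)=B\,\frac{\ee^{-\ii zT}-1}{1+\ee^{2\pi}} .
\end{equation}
Let $\Gamma$ be the rectangle with corners $(K/\gamma)(\pm(N+1)\pm\ii)$. Its length is $(4N+8)K/\gamma\le l$. On $\Gamma$ we have $|f|\le B$ and $\|R(z)\|\le\gamma$. Also $\|H\|\le\alpha/2$.

Let $\xi_m$ be the vector $\xi$ placed in the lower block of the $m$th summand $Y_{\delta_m}$. Let $\Pi_m$ project onto the upper block of that summand. Given $0<r\le\delta_*\sigma/4$, we form two families. Each has sixteen instances and a reference input.

\begin{itemize}
\item \emph{Family I.} Fix $\psi=\frac14\sum_m\xi_m$ and its oracle. Instance $m$ has $\delta_m=4r/\sigma$ and all other couplings zero. The reference has all couplings zero.
\item \emph{Family II.} Fix all couplings at $\delta_*$. Instance $m$ has $\psi=\sqrt{1-\theta^2}\ket0+\theta\xi_m$ with $\theta=r/(\delta_*\sigma)$, and $U_\psi$ is the rotation in the plane of $\ket0$ and $\xi_m$. The reference has $\theta=0$.
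\end{itemize}

In Family I only $U_H$ differs from the reference, by at most $Cr/(\alpha\gamma\Lambda)$ according to Eq.~\eqref{eq:lip}. In Family II only $U_\psi$ differs, by at most $Cr/\Lambda$. In both families, Proposition~\ref{prop:Y} shows that instance $m$ satisfies
\begin{equation}\label{eq:zeta}
\ee^{-\ii HT}\psi=\psi+\zeta_m,\qquad\Pi_m\zeta_m=\zeta_m,\qquad\Pi_m\psi=0,\qquad\|\zeta_m\|=r .
\end{equation}

\begin{lemma}\label{lem:hybrid}
Consider any task whose target state on instance $m$ of either family is within trace distance $1/8$ of $\zeta_m/r$. An algorithm that prepares the target with error $1/2$ and success probability $1/2$ makes $\Omega(\alpha\gamma\Lambda/r)$ queries to $U_H$ and $\Omega(\Lambda/r)$ queries to $U_\psi$.
\end{lemma}

\begin{proof}
On instance $m$, the unconditioned output passes the projection onto the target with probability at least $1/4$. It therefore passes $\Pi_m$ with probability at least $1/8$.

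Now run the same circuit on the reference input, which need not satisfy any promise on the output norm. The sixteen projectors are orthogonal, so some $\Pi_m$ is passed with probability at most $1/16$. For this $m$, the two outputs are at trace distance at least $1/16$. The hybrid argument gives the first bound from Family I and the second from Family II.
\end{proof}

For the function in Eq.~\eqref{eq:inst}, we have $f(H)\psi=B\zeta_m/(1+\ee^{2\pi})$. The choice $r=(1+\ee^{2\pi})\nu/B$ is admissible when $\nu\le cB\Lambda$, and it makes $\|f(H)\psi\|=\nu$. Lemma~\ref{lem:hybrid} now gives the main lower bound.

\begin{theorem}\label{thm:lower}
Fix $K>1$. Let $\alpha,l,\gamma,B,\nu>0$ satisfy $\ell\gamma\ge C$ and $\nu\le cB\Lambda$. There are $\Gamma$ and $f$ as in Definition~\ref{def:state} for which every algorithm makes
\[
\Omega\Big(\frac{B\Lambda\,\alpha\gamma}{\nu}\Big)\ \text{queries to }U_H
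\qquad\text{and}\qquad
\Omega\Big(\frac{B\Lambda}{\nu}\Big)\ \text{queries to }U_\psi .
\]
Each bound holds even if the other oracle is free, $\epsilon=1/2$, and $H$ is promised to be a matrix in $\BK$ of dimension $\cO(\ell\gamma)$ with known spectrum.
\end{theorem}

\subsection{Estimating observables}

\begin{theorem}\label{thm:est}
Fix $K>1$ and let $0<\epsilon\le c(B\Lambda)^2$. The problem of Definition~\ref{def:est} can be solved with $\cO((B\Lambda)^4/\epsilon^2)$ runs, each making $\cO(\alpha\gamma\log((B\Lambda)^2/\epsilon))$ queries to $U_H$. If $\ell\gamma\ge C$, there are $\Gamma$ and $f$ for which $\Omega((B\Lambda)^4/\epsilon^2)$ runs are necessary, even with $O=I$ and a known $H\in\BK$.
\end{theorem}

\begin{proof}
Use the block-encoding of Theorem~\ref{thm:upper} with $\epsilon'=\epsilon/(6\beta^2)$. In each run, apply it to $\ket\psi$, measure $\ket0\!\bra0\otimes O$, and multiply the outcome by $\beta^2$. The bias is at most $\epsilon/2$. By Hoeffding's inequality, $\cO(\beta^4/\epsilon^2)$ runs suffice.

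For the lower bound, use Eq.~\eqref{eq:inst} with all couplings equal to $\delta_*$. Compare the states $\sqrt{1-\theta^2}\ket0+\theta\xi_1$ for $\theta=1/2$ and $\theta=1/2-\Delta$. The quantity to be estimated is $(B\theta\delta_*\sigma)^2/(1+\ee^{2\pi})^2$. Its two values differ by more than $2\epsilon$ for some $\Delta=\cO(\epsilon/(B\Lambda)^2)$.

The two rotations $U_\psi$ differ by $\cO(\Delta)$. Given the same earlier outcomes, the final pure states of a run therefore have overlap at least $1-C\Delta^2$. The Bhattacharyya coefficient of the outcome distributions of that run is at least this overlap. By induction, the transcripts of $Q$ runs have coefficient at least $(1-C\Delta^2)^Q$. Success requires total variation distance at least $1/3$, and hence a coefficient at most $\sqrt8/3$. Thus $Q=\Omega(\Delta^{-2})$.
\end{proof}

\section{Applications}\label{sec:apps}

In this section, states are prepared with constant error.

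\subsection{Non-Hermitian Hamiltonian simulation}

\begin{corollary}\label{cor:sim}
Fix $K>1$, and let $\tau=\alpha T\ge C$. The following hold for each of the classes $\RK$ and $\BK$.
\begin{enumerate}
\item The supremum of $\|\ee^{-\ii HT}\|$ over matrices in the class with $\|H\|\le\alpha$ is $\Theta(\tau^s)$.
\item Let $1\le\nu\le c\tau^s$, and promise that $\|\ee^{-\ii HT}\ket\psi\|\ge\nu$. The optimal query counts for preparing the normalized evolved state are $\Theta(\tau^{1+s}/\nu)$ for $U_H$ and $\Theta(\tau^s/\nu)$ for $U_\psi$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds, take the rectangle with corners $\pm(\alpha+2/T)\pm\ii/T$. On it, $|\ee^{-\ii zT}|\le\ee$, and Lemma~\ref{lem:elem} allows $\gamma=2KT$. Thus $\Lambda=\Theta(\tau^s)$. Apply Proposition~\ref{prop:norm} and Theorem~\ref{thm:upper}.

For the lower bounds, use Section~\ref{sec:lower} with $\gamma=KT/(2\pi)$ and $\ell=2\alpha$. The matrix of Family II has $\|\ee^{-\ii HT}\|\ge\delta_*\sigma\ge c\tau^s$. For the second claim take $r=16\nu$. By Eq.~\eqref{eq:zeta}, the evolved vector has norm at least $\nu$. Its normalization is at trace distance $(1+r^2)^{-1/2}\le1/16$ from $\zeta_m/r$, so Lemma~\ref{lem:hybrid} applies.
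\end{proof}

Table~\ref{tab} compares these bounds with earlier ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
\hline\hline
\textbf{Method}&\textbf{Condition}&\textbf{Queries to $U_H$}&\textbf{Queries to $U_\psi$}\\
\hline
Singular value transformation~\cite{GSLW}&$H=H^\dagger$&$\cO(\tau)$&$\cO(1)$\\
Contour integral~\cite{JA}&$H\in\RK$&$\cO(\tau^2\log\tau)$&$\cO(\tau)$\\
Algorithm A&$H\in\RK$&$\cO(\tau^{1+s}\log\tau)$&$\cO(\tau^s)$\\
Algorithm B&$H\in\RK$&$\cO(\tau^{1+s})$&$\cO(\tau^{1+s})$\\
\hline
Every algorithm&$H\in\BK$&$\Omega(\tau^{1+s})$&$\Omega(\tau^s)$\\
\hline\hline
\end{tabular}
\caption{Preparing the evolved state at constant error, when its unnormalized norm is at least one. Here $K>1$ is fixed, $s=\sqrt{1-K^{-2}}$, and $\tau=\alpha T$ is large.}
\label{tab}
\end{table}

\subsection{Linear ordinary differential equations}

Consider $x'=Ax$ with $x(0)=\ket\psi$, where $A$ is block-encoded with normalization $\alpha$, satisfies Eq.~\eqref{eq:BF}, and has $\|x(T)\|\ge1$. Up to logarithms, the proofs in~\cite{JA} give $\cO((\alpha T)^2)$ matrix queries when the eigenvalues have nonpositive real parts. They give $\cO((\alpha/a)^2)$ queries, for all $T$, when the real parts are at most $-a<0$.

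\begin{corollary}\label{cor:ode}
Fix $K>1$. For $\alpha T\ge C$, the first problem requires $\Omega((\alpha T)^{1+s})$ matrix queries. For $\alpha/a\ge C$, the second requires $\Omega((\alpha/a)^{1+s})$ matrix queries at time $T=1/a$.
\end{corollary}

\begin{proof}
For the first claim, take $A=-\ii H$ with $H\in\BK$. For the second, take $A=-\ii H-aI$, where $H\in\BK$ is encoded with normalization $\alpha/2$. One query to $U_H$ encodes $A$ with normalization $\alpha$, and $x(T)=\ee^{-1}\ee^{-\ii HT}\ket\psi$. Apply Corollary~\ref{cor:sim} with $\nu=1$ and $\nu=\ee$, respectively.
\end{proof}

Since $s\to1$ as $K\to\infty$, neither exponent $2$ can be replaced by a smaller number independent of $K$. This holds whatever function of $K$ is allowed as a prefactor.

\subsection{Matrix polynomials}

\begin{corollary}
Fix $K>1$ and let $\alpha=1$ and $d\ge C$. Promise that $H\in\RK$, $\spec H\subset[-1/2,1/2]$ and $\|p(H)\ket\psi\|\ge1$. In the worst case over polynomials $p$ of degree at most $d$ with $|p|\le1$ on $[-1,1]$, preparing the normalized vector $p(H)\ket\psi$ takes $\Theta(d^{1+s})$ queries to $U_H$.
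\end{corollary}

\begin{proof}
Use the rectangle with corners $\pm(1/2+2/d)\pm\ii/d$, with $\gamma=2Kd$. Bernstein's bound $|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^d$ gives $B\le C$ there. Theorem~\ref{thm:upper} then gives the upper bound.

For the lower bound, let $T=d/6$, and let $2p$ be the Taylor polynomial of degree $d$ of $\ee^{-\ii xT}$. Its error on $[-1,1]$ is at most $2^{-d}$. Take the instances from Corollary~\ref{cor:sim} with $r=16$. They have $\cO(d)$ spectral projectors, each of norm at most $K$, so $\|2p(H)-\ee^{-\ii HT}\|\le Cd\,2^{-d}$. For large $d$, the promises hold and the target is within trace distance $1/8$ of $\zeta_m/r$. Apply Lemma~\ref{lem:hybrid}.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{TOSU} S.~Takahira, A.~Ohashi, T.~Sogabe and T.~S.~Usuda. Quantum algorithms based on the block-encoding framework for matrix functions by contour integrals. Quantum Inf. Comput. 22, 965--979 (2022).
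\bibitem{JA} S.~Jiang and D.~An. Contour-integral based quantum eigenvalue transformation: analysis and applications. arXiv:2601.11959.
\bibitem{BF} F.~L.~Bauer and C.~T.~Fike. Norms and exclusion theorems. Numer. Math. 2, 137--141 (1960).
\bibitem{LSqep} G.~H.~Low and Y.~Su. Quantum eigenvalue processing. arXiv:2401.06240.
\bibitem{LSpre} G.~H.~Low and Y.~Su. Quantum linear system algorithm with optimal queries to initial state preparation. arXiv:2410.18178.
\bibitem{GLS} X.~Guti\'errez, L.~Laneve and M.~Sanz. Quantum eigenvalue transformations for arbitrary matrices. arXiv:2604.19688.
\bibitem{NY} H.~Ni and L.~Ying. Quantum eigenvalue transformation via linear combination of Hamiltonian simulation: a Weyl calculus approach. arXiv:2606.29848.
\bibitem{WLCL} Y.~Wang, Y.~Liang, H.~Chen and J.-P.~Liu. Optimal quantum eigenvalue transformation via linear combinations of Hermitian matrices. arXiv:2607.25812.
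\bibitem{Krovi} H.~Krovi. Improved quantum algorithms for linear and nonlinear differential equations. Quantum 7, 913 (2023).
\bibitem{Proj} Quantum algorithms for projected linear systems and linear ODEs with additive complexity. arXiv:2612.45795.
\bibitem{DS} A.~M.~Dalzell and Y.~Su. Quantum oblique eigenprojection. arXiv:2609.40254.
\bibitem{BACS} D.~W.~Berry, G.~Ahokas, R.~Cleve and B.~C.~Sanders. Efficient quantum algorithms for simulating sparse Hamiltonians. Commun. Math. Phys. 270, 359--371 (2007).
\bibitem{BRSL} D.~W.~Berry, A.~S.~Rawat, S.~Simon and G.~H.~Low. Root-sparsity scaling for Hamiltonian simulation, differential equations and linear-system solvers. arXiv:2610.02939.
\bibitem{ALWZ} D.~An, J.-P.~Liu, D.~Wang and Q.~Zhao. A theory of quantum differential equation solvers: limitations and fast-forwarding. arXiv:2211.05246.
\bibitem{BBBV} C.~H.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26, 1510--1523 (1997).
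\bibitem{Arnold} L.~Arnold. Polynomial gaps below linear growth for Kreiss bounded semigroups and operators. arXiv:2608.13397.
\bibitem{Nik} N.~Nikolski. Sublinear dimension growth in the Kreiss matrix theorem. St. Petersburg Math. J. 25, 361--396 (2014).
\bibitem{STW} M.~N.~Spijker, S.~Tracogna and B.~D.~Welfert. About the sharpness of the stability estimates in the Kreiss matrix theorem. Math. Comp. 72, 697--713 (2003).
\bibitem{EZ} T.~Eisner and H.~Zwart. Continuous-time Kreiss resolvent condition on infinite-dimensional spaces. Math. Comp. 75, 1971--1985 (2006).
\bibitem{DLMF} NIST Digital Library of Mathematical Functions, \url{https://dlmf.nist.gov}.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe. Quantum singular value transformation and beyond. STOC 2019; arXiv:1806.01838.
\bibitem{Costa} P.~C.~S.~Costa, D.~An, Y.~R.~Sanders, Y.~Su, R.~Babbush and D.~W.~Berry. Optimal scaling quantum linear-systems solver via discrete adiabatic theorem. PRX Quantum 3, 040303 (2022).
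\bibitem{Dalzell} A.~M.~Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086.
\bibitem{Gom} A.~M.~Gomilko. Conditions on the generator of a uniformly bounded $C_0$-semigroup. Funct. Anal. Appl. 33, 294--296 (1999).
\bibitem{SF} D.-H.~Shi and D.-X.~Feng. Characteristic conditions of the generation of $C_0$ semigroups in a Hilbert space. J. Math. Anal. Appl. 247, 356--376 (2000).
\end{thebibliography}
}

\appendix

\section{A weighted inequality on the line}\label{app:line}

\begin{lemma}\label{lem:line}
For every smooth compactly supported $y:\mathbb R\to\mathbb C$ and every $z\in\mathbb C$,
\[
\int_{\mathbb R}|-\ii y'-zy|^2\,|x|^{-s}\dd x\ge\frac{|\im z|^2}{K^2}\int_{\mathbb R}|y|^2\,|x|^{-s}\dd x .
\]
\end{lemma}

\begin{proof}
We use the ground-state substitution familiar from Hardy's inequality. The case of real $z$ is trivial. Multiplication of $y$ by $\ee^{-\ii x\re z}$ removes the real part of $z$. A dilation, and if needed a reflection, then reduces the claim to
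\begin{equation}\label{eq:line}
\int|y'-\lambda y|^2|x|^{-s}\dd x\ge(\lambda^2-1)\int|y|^2|x|^{-s}\dd x,\qquad\lambda=1/s,
\end{equation}
because $\lambda^2/K^2=\lambda^2-1$.

Extend the function $u$ of Section~\ref{sec:bessel} evenly and $v$ oddly. Then Eq.~\eqref{eq:uv} holds for all $x\ne0$. The function $h=u+v$ is continuous and positive on $\mathbb R$, and
\[
x(h'+h)=(1-s)v .
\]
Differentiating this identity and using $v'=h'+v$ gives
\begin{equation}\label{eq:h}
xh''+sh'+h=xh\qquad(x\ne0).
\end{equation}
Define
\[
q=|x|^s(h'+\lambda h)=|x|^s\Big((\lambda-1)h+(1-s)\frac vx\Big).
\]
The function $|x|^sv/x$ is even and has a positive limit at zero. Hence $q$ is continuous and positive on $\mathbb R$. By Eq.~\eqref{eq:h}, $q'=|x|^s(h+\lambda h')$, so
\[
\lambda q-q'=(\lambda^2-1)|x|^sh .
\]

Put $r=q'/q$ for $x\ne0$, and let
\[
\omega=|x|^{-s}(\lambda-r)=(\lambda^2-1)h/q .
\]
The last expression is continuous at zero. Away from zero,
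\[
\omega'+(\lambda+r)\omega=(\lambda^2-1)\frac{h'+\lambda h}{q}=(\lambda^2-1)|x|^{-s}.
\]
Expanding the squares therefore gives
\[
|x|^{-s}|y'-\lambda y|^2=|x|^{-s}|y'-ry|^2-(\omega|y|^2)'+(\lambda^2-1)|x|^{-s}|y|^2 .
\]
Drop the first term on the right and integrate over $|x|>\varepsilon$. The two boundary terms cancel as $\varepsilon\to0$, because $\omega|y|^2$ is continuous. This proves Eq.~\eqref{eq:line}.
\end{proof}

\section{The weighted inequality on the circle}\label{app:circle}

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
Let $d=\dist(z,\mathbb Z)$. The claim is trivial if $d=0$, so assume $d>0$. Put $d_0=\min\{d,1\}$ and $g=-\ii p'-zp$. Write $\|\cdot\|$ for the unweighted $L^2$ norm on $[-\pi,\pi]$, and $\|\cdot\|_w$ for the seminorm with weight $w$.

The Fourier coefficients satisfy $\widehat g_j=(j-z)\widehat p_j$, so
\begin{equation}\label{eq:B1}
d\,\|p\|\le\|g\| .
\end{equation}
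Also $\sum_j|j-z|^{-2}\le C/(dd_0)$. The Cauchy--Schwarz inequality gives $dd_0\|p\|_\infty^2\le C\|g\|^2$. Since $w$ is integrable,
\begin{equation}\label{eq:B2}
dd_0\big(\|p\|^2+\|p\|_w^2\big)\le C_1\|g\|^2 .
\end{equation}

We next show that
\begin{equation}\label{eq:B3}
K^{-2}d^2\|p\|_w^2\le\|g\|_w^2+C_2\|g\|^2 .
\end{equation}
For $d\le1$, this follows from Eq.~\eqref{eq:B2}. For $d>1$, apply Lemma~\ref{lem:line} to $\chi p$. Since $|x|^{-s}\le2$ on the support of $\chi'$,
\[
K^{-2}|\im z|^2\|p\|_w^2\le\int|\chi g-\ii\chi'p|^2|x|^{-s}\dd x\le\|g\|_w^2+C\big(\|g\|\|p\|+\|p\|^2\big).
\]
Here $\|p\|\le\|g\|$ by Eq.~\eqref{eq:B1}. Moreover, $d^2\le|\im z|^2+1/4$, and $\|p\|_w^2\le C_1\|g\|^2$ by Eq.~\eqref{eq:B2}. This proves Eq.~\eqref{eq:B3}.

Choose $\eta=\min\{1,s^2/(2C_2)\}$. Using $K^{-2}=1-s^2$ with Eqs.~\eqref{eq:B1} and~\eqref{eq:B3}, we find
\[
\frac{d^2}{K^2}\|p\|_W^2\le(1-s^2)\|g\|^2+\eta\|g\|_w^2+\frac{s^2}2\|g\|^2=\|g\|_W^2-\frac{s^2}2\|g\|^2 .
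\]
A further use of Eq.~\eqref{eq:B2} gives
\[
\|g\|_W^2\ge\Big(\frac{d^2}{K^2}+\frac{s^2}{2C_1}\,dd_0\Big)\|p\|_W^2 .
\]
Choose $\delta_*>0$ with $8\delta_*/K+16\delta_*^2\le s^2/(2C_1)$. Since $d_0\le d$, the bracket is then at least $(d/K+4\delta_*d_0)^2=\Psi(d)^2$.
\end{proof}

\end{document}
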